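# Optimal partially replicated row-column designs and tessellations of the hyperbolic plane

Claude

*Autonomous unpublished manuscript*

*Abstract*: We study row-column designs in which a few treatments are replicated twice and all others once, as in early generation variety trials. Such a design has adjusted orthogonality precisely when it comes from a graph drawn on an oriented surface, the vertices, faces and edges giving the rows, columns and twice replicated treatments. Suppose that rows and columns contain, on average, $p$ and $q$ plots with twice replicated treatments, where $p,q\ge 10$ are integers, and let the array grow. If each side of the array is less than twice the other, we find the exact limit of the smallest average variance over all connected designs. We also prove that asymptotically *A*-optimal designs must then coincide locally, near almost every row and column, with the tessellation of the hyperbolic plane by $q$-gons, $p$ at each vertex. For arrays of any other shape, the optimum is determined to within $10^{-7}$. The *MV*-criterion is treated as well. A lower bound valid for every size, and explicit efficient designs, are given.

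## 1. Introduction

We consider field experiments laid out in rows and columns, when most treatments can be given one plot and the remaining ones two. This is common in early generation variety trials, where seed is scarce. With fixed treatment effects, the duplicated treatments carry all the information on row and column effects, so their positions govern the precision of every comparison. We seek the best positions under the *A*- and *MV*-criteria, which are the average and the maximum of the variances of estimated pairwise treatment contrasts.

Partially replicated designs were introduced for row-column layouts by Cullis et al. (2006). They are ordinarily produced by computer search; see Williams et al. (2014) and Cullis et al. (2026). The available theory concerns a single system of blocks. Following Haines (2021), Bailey and Mukerjee (2026) obtained design-independent lower bounds for partially replicated block designs, together with many designs close to these bounds. They asked whether their findings can be linked to the row-column setting and mixed model of Cullis et al. (2006). We take up the row-column part of this question and retain their fixed effects model. To our knowledge, neither the optimal value nor the form of an optimal design has been known in this setting.

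A second blocking factor changes the problem. With one factor, the duplicated treatments are the edges of a graph on the blocks, and this graph should have small average electrical resistance (Bailey and Cameron, 2013). With two factors there are two graphs on the same edges, and they interfere. We show that the interference vanishes exactly when they come from a map on a surface and its dual. Our main result, Theorem 1, shows that optimality forces this geometry in large arrays, although no regularity, binarity or orthogonality is assumed of the competing designs. In particular, one should not scatter the duplicates so as to avoid short cycles. In a large square array with ten duplicated plots per row and unit error variance, scattering gives a limiting average variance of at least 3.2, whereas the optimum is 2.900.

Adjusted orthogonality goes back to Eccleston and Russell (1975). For equireplicate designs, it transfers optimality from the row and column components to the whole design (Shah and Eccleston, 1986). Bagchi (1996) gave an *E*-optimal series of such designs with two replications, and Bailey et al. (2018) describe further constructions. That line of argument does not settle our problem. The replications are unequal, and orthogonality forces short cycles that harm each component. Most of our work goes into proving that this conflict is resolved wholly in favor of orthogonality. The row-column designs of Bailey and Haines (2025) and Piepho and Williams (2026) rely on heavily replicated controls, which our setup excludes.

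Several of our tools are borrowed. The orthogonality of the vertices and faces of a map is classical, and also underlies surface codes (Kitaev, 2003; Breuckmann and Terhal, 2016). The comparison of a graph with its covering tree through closed walks is in the spirit of McKay (1983). The use of a hub in Section 5 is adapted from Johnson and Walters (2022).

Section 2 presents the setup and the link with maps. Section 3 states the main theorem. Its lower bound and structural part are proved in Section 4, and the matching designs are built in Section 5. Section 6 covers other criteria, and Section 7 deals with arrays of practical size. Section 8 lists what remains open. Two lemmas are proved in the appendices.

## 2. Setup, notation and two propositions

A design $d$ has $b\ge3$ rows and $k\ge3$ columns, with one plot in each cell. The $u$ treatments in a set $U$ have two plots each, and the $w$ treatments in a set $W$ have one each. Thus $bk=2u+w$, and there are $v=u+w$ treatments. Treatment, row and column effects are fixed and additive, and errors are uncorrelated with variance $\sigma^2$. Let $D(u,b,k)$ be the class of all connected designs, that is, those keeping all treatment contrasts estimable.

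A *line* is a row or a column. Let $\Omega$ be the set of $2u$ plots with treatments in $U$. The *degree* of a line is the number of plots of $\Omega$ in it. The average degrees of rows and columns are
$$p=2u/b,\qquad q=2u/k.$$
For a plot $\omega=(j,l)$ in $\Omega$, let $\iota\omega=(j',l')$ be the other plot with the same treatment, and put
$$\omega^*=(j,l'),\qquad \omega^\dagger=(j',l)=(\iota\omega)^*.$$

The *row graph* has the rows as vertices and, for each treatment in $U$, an edge joining the rows of its two plots. Loops and multiple edges are allowed. We regard $\omega$ as the directed edge, or *dart*, from $j$ to $j'$, so that $\iota\omega$ is its reverse. The *column graph* is defined likewise, with $\omega$ as the dart from $l$ to $l'$.

For any plot $\omega=(j,l)$, write $z_\omega=(e_j^T,f_l^T)^T$, where $e_j$ and $f_l$ are unit vectors of orders $b$ and $k$. Let
$$M=\frac12\sum_{\omega\in\Omega}(z_\omega-z_{\iota\omega})(z_\omega-z_{\iota\omega})^T=\begin{bmatrix}L_1&B\\B^T&L_2\end{bmatrix}.\tag{1}$$
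Here $L_1$ and $L_2$ are the Laplacian matrices of the row and column graphs. With $E_{(j,l)}=e_jf_l^T$,
$$B=\sum_{\omega\in\Omega}(E_\omega-E_{\omega^*})=\sum_{\omega\in\Omega}(E_\omega-E_{\omega^\dagger}).\tag{2}$$
Let $r_i$ be the replication of treatment $i$, and let $\bar z_i$ be the mean of $z_\omega$ over its plots. A superscript $+$ denotes the Moore-Penrose inverse.

**Proposition 1**. *The design $d$ is connected if and only if the null space of $M$ is spanned by $(1_b^T,0)^T$ and $(0,1_k^T)^T$. In that case, the best linear unbiased estimator of the difference between treatments $i$ and $i'$ has variance $\sigma^2V_{ii'}$, where*
$$V_{ii'}=r_i^{-1}+r_{i'}^{-1}+2(\bar z_i-\bar z_{i'})^TM^+(\bar z_i-\bar z_{i'}).\tag{3}$$

*Proof.* Let $\theta$ be the vector of row and column effects. The mean yield of treatment $i$ has expectation $\tau_i+\bar z_i^T\theta$, where the treatment effect $\tau_i$ is unrestricted. Hence $\theta$ is estimated from the $u$ within-treatment differences alone. These have variance $2\sigma^2$, are uncorrelated with the means, and give information matrix $M/2$. So $d$ is connected exactly when $\bar z_i^T\theta$ is independent of $i$ for each null vector $\theta$ of $M$. For a null vector, this says that $z_\omega^T\theta$ is constant over the whole array, that is, both parts of $\theta$ are constant. Both assertions follow. □

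Adjusted orthogonality of rows and columns is the condition $B=0$. A *map* is a graph drawn on a closed oriented surface, not necessarily connected, so that every face is a disc.

**Proposition 2**. (a) *Take a map in which no face meets a vertex more than once. Use its vertices as rows, its faces as columns and its edges as the treatments in $U$. Assign each dart to the cell given by its initial vertex and the face on its left. The resulting design has $B=0$, and its row and column graphs are the graph of the map and its dual.*

(b) *Conversely, if $B=0$, then $\Omega$ is the set of darts of a map with edge set $U$. Its vertices are the cycles of $\omega\mapsto\omega^*$, each lying within a row, and its faces are the cycles of $\omega\mapsto\omega^\dagger$, each lying within a column.*

*Proof.* By (2), $B=0$ if and only if $\omega\mapsto\omega^*$ permutes $\Omega$. In (a), distinct darts receive distinct cells, and $\omega^*$ is the cell of the next dart clockwise at the initial vertex of $\omega$. For (b), a permutation and a fixed-point-free involution define a map whose vertices, edges and faces are the cycles of the permutation, the involution and their product (Lando and Zvonkin, 2004, Chapter 1). □

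For a connected map in (a), Euler's formula shows that the error degrees of freedom, $u-b-k+2$, equal twice the genus of the surface. The cube, for instance, gives a saturated $8\times6$ design with $u=12$ and $w=24$.

Call a row *good* if it has degree $p$ and $\omega\mapsto\omega^*$ permutes its plots in $\Omega$ in a single cycle. Call a column *good* if it has degree $q$ and $\omega\mapsto\omega^\dagger$ does the same there. All other lines are *bad*.

## 3. Limiting value of the *A*-criterion

In Sections 3-6, $p,q\ge10$ are fixed integers, and $u\to\infty$ through the values for which $b=2u/p$ and $k=2u/q$ are integers. Then $w/v\to1$. Constants in $O(\cdot)$ depend only on $p$ and $q$. Write $\bar A(d)$ for the average of $V_{ii'}$ over all pairs of distinct treatments, and $A_{\min}$ for its minimum over $D(u,b,k)$.

Let $T(p,q)$ be the graph of the tessellation of the hyperbolic plane by regular $q$-gons, $p$ at each vertex. It is a simple planar graph of degree $p$ and girth $q$, with dual $T(q,p)$. Its orientation preserving symmetries act simply transitively on its darts. Let $g(p,q)$ be the common diagonal entry of the inverse of its Laplacian. This is the resistance from a vertex to infinity. The corresponding quantity for the $p$-regular tree is $g_p=(p-1)/\{p(p-2)\}$. Put
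$$A_{\rm tree}=2+4(g_p+g_q),\qquad A_{\rm hyp}=2+4\{g(p,q)+g(q,p)\}.\tag{4}$$

**Theorem 1**. *Let $p,q\ge10$ be integers.*

(a) $A_{\rm tree}\le\liminf A_{\min}\le\limsup A_{\min}\le A_{\rm hyp}$, *and* $0<A_{\rm hyp}-A_{\rm tree}<10^{-7}$.

(b) *If $p<2q$ and $q<2p$, then $A_{\min}\to A_{\rm hyp}$.*

(c) *Under the condition in* (b), *consider any sequence of connected designs with $\bar A(d)\to A_{\rm hyp}$. Then all but $o(u)$ lines are good. Moreover, for every fixed $R$, all but $o(u)$ of the balls of radius $R$ in the row graph and in the column graph are isomorphic to those in $T(p,q)$ and $T(q,p)$, respectively.*

Two lemmas prepare for the proof. For a matrix partitioned as in (1), let ${\rm tr}_1$ and ${\rm tr}_2$ denote the traces of its diagonal blocks. For $0<\varepsilon\le1$, define
$$F=\frac{{\rm tr}_1M^+}{b}+\frac{{\rm tr}_2M^+}{k},\qquad F_\varepsilon=\frac{{\rm tr}_1(M+\varepsilon I)^{-1}}{b}+\frac{{\rm tr}_2(M+\varepsilon I)^{-1}}{k}.$$

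**Lemma 1**. *For every connected design,*
$$2+4F_\varepsilon-O\{1/(\varepsilon u)\}\le\bar A(d)\le2+4F\{1+O(1/u)\}.$$
*The same holds for the average of $V_{ii'}$ over any set of pairs that includes all pairs within $W$.*

*Proof.* For a uniformly chosen plot, $z_\omega$ has covariance matrix ${\rm diag}\{b^{-1}(I-J/b),\,k^{-1}(I-J/k)\}$, where $J$ is a matrix of ones. So the mean of $(z_\omega-z_{\omega'})^TM^+(z_\omega-z_{\omega'})$ over all $(bk)^2$ ordered pairs of plots is $2F$. Pairs of distinct plots outside $\Omega$ make up all but a proportion $O(1/u)$ of these pairs. The upper bound follows from (3) and the convexity of the quadratic form.

For the lower bound, keep only the pairs within $W$, and replace $M^+$ by $(M+\varepsilon I)^{-1}$, which is smaller on the range of $M$. The new form is at most $4/\varepsilon$ on each pair of plots, and its mean over all pairs is $2F_\varepsilon-2/(\varepsilon b)-2/(\varepsilon k)$. This gives the lower bound. □

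**Remark 1**. Let $p=q$ and let all lines have degree $p$. Suppose that the duplicates are scattered, in the sense that the graph joining each treatment in $U$ to its two rows and two columns has $o(u)$ cycles of each fixed length. As $\|M\|\le4p$, the matrix $(M+\varepsilon I)^{-1}$ is uniformly approximable by polynomials in $M$, so the limit of $F_\varepsilon$ can be computed on the corresponding infinite tree. Taking Schur complements there gives $F_\varepsilon\to2/\{\varepsilon+pc/(c+3)\}$, where $c>0$ solves $c=\varepsilon+(p-1)c/(c+3)$. Since $c\to p-4$ as $\varepsilon\to0$, Lemma 1 yields
$$\liminf\bar A(d)\ge2+\frac{8(p-1)}{p(p-4)}.$$
By Theorem 1, the optimum has $p-2$ in place of $p-4$, up to an error of $10^{-7}$. Taking $p=10$ gives the figures quoted in the introduction. □

A *walk* is a sequence of darts, each starting where its predecessor ends. Its length is written $|\gamma|$. It is *reduced* if no dart is the reverse of its predecessor, and *closed* if it ends where it starts. Fix a vertex $o$ of $T(p,q)$, and let $\mathcal C$ be the set of closed reduced walks of positive length from $o$. Each has length at least $q$. A *lasso* is a walk that goes from $o$ to a face, once round that face, and back the same way. The next lemma is proved in Appendix 1.

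**Lemma 2**. *Let $t=1/(p-1)$.*

(a) *Up to inserting and deleting a dart followed by its reverse, each $\gamma\in\mathcal C$ is a concatenation of at most $4|\gamma|/(3q)$ lassos.*

(b) $g(p,q)=g_p\big(1+\sum_{\gamma\in\mathcal C}t^{|\gamma|}\big)$, *and* $\sum_{\gamma\in\mathcal C}|\gamma|\,t^{|\gamma|}\le21pq\,t^q$.

As $pg_p\le9/8$, part (b) gives $0<g(p,q)-g_p\le24(p-1)^{-q}$. Hence $0<A_{\rm hyp}-A_{\rm tree}\le192/9^{10}<10^{-7}$, as stated in Theorem 1(a).

## 4. Lower bound on the *A*-criterion and structure of optimal designs

The faces of a map make its resistances slightly larger than those of a tree. A design might therefore gain by having bad lines, which destroy faces. We bound this gain and show that it is outweighed by the cost of the bad lines.

Throughout, $d$ is connected, so no line has degree zero. Each statement about rows has a counterpart for columns, obtained by interchanging $p$ with $q$, $*$ with $\dagger$, and the subscripts 1 and 2.

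*4.1. Four kinds of bad rows*

Every bad row is of exactly one of the following kinds.

(i) Its degree is not $p$.

(ii) It is not of kind (i), but one of its plots in $\Omega$ lies in a column whose degree is not $q$.

(iii) It is not of kind (i) or (ii), but its row of $B$ is nonzero.

(iv) It is none of these. By (2), $*$ then permutes its plots in $\Omega$, with at least two cycles.

Let $n_1$ be the number of plots of $\Omega$ in bad rows, and $m_1$ the number in rows of kind (i). Let $s_1$ and $c_1$ be the numbers of rows of kinds (iii) and (iv). There are at most $m_2$ rows of kind (ii), so
$$m_1\le n_1\le m_1+p(m_2+s_1+c_1).\tag{5}$$
Write $K_1=L_1+\varepsilon I$ and $K_2=L_2+\varepsilon I$.

**Lemma 3**. $\;2uF_\varepsilon\ge p\,{\rm tr}K_1^{-1}+q\,{\rm tr}K_2^{-1}+(s_1+s_2)/(4pq)-O(\varepsilon u)$.

*Proof.* We have $2uF_\varepsilon=p\,{\rm tr}_1(M+\varepsilon I)^{-1}+q\,{\rm tr}_2(M+\varepsilon I)^{-1}$. In the nonnegative definite ordering, the second diagonal block of $(M+\varepsilon I)^{-1}$ satisfies
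$$(K_2-B^TK_1^{-1}B)^{-1}\succeq K_2^{-1}+K_2^{-1}B^TK_1^{-1}BK_2^{-1}.$$
Also $K_1\preceq{\rm diag}\{2\deg(j)+\varepsilon\}$. Therefore
$${\rm tr}_2(M+\varepsilon I)^{-1}\ge{\rm tr}K_2^{-1}+\sum_j\frac{\|K_2^{-1}B^Te_j\|^2}{2\deg(j)+\varepsilon}.$$
Let row $j$ be of kind (iii). Its entries in $B$ are integers with sum zero, so $B_{jl}\ge1$ for some $l$. By (2), $(j,l)\in\Omega$, and hence column $l$ has degree $q$. The Cauchy-Schwarz inequality gives
$$1\le B_{jl}^2\le\|K_2f_l\|^2\,\|K_2^{-1}B^Te_j\|^2\le2(q+\varepsilon)^2\|K_2^{-1}B^Te_j\|^2.$$
After multiplication by $q$, this row contributes at least $1/(4pq)-O(\varepsilon)$. The first diagonal block is treated in the same way. □

*4.2. Expansion over closed walks*

Consider the random walk on the row graph which, at $j$, follows each dart from $j$ with probability $1/\{\deg(j)+\varepsilon\}$ and otherwise stops. Then $(K_1^{-1})_{jj'}$ is the expected number of visits to $j'$ from $j$, divided by $\deg(j')+\varepsilon$. Define the symmetric kernel $\tilde G(x,y)$ in the same way on the universal covering tree of the row graph.

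Let $G_j=\tilde G(x,x)$ for any lift $x$ of $j$. Let $\zeta_\omega$ be the probability that the walk on the tree, started at the end of a lift of the dart $\omega$, ever visits its beginning. Conditioning on the first step gives, for a row $j$ and for a dart $\omega$ ending at $j'$,
$$\frac1{G_j}=\deg(j)+\varepsilon-\sum_{\omega'\text{ from }j}\zeta_{\omega'},\qquad\frac1{\zeta_\omega}=\deg(j')+\varepsilon-\sum_{\substack{\omega'\text{ from }j'\\ \omega'\ne\iota\omega}}\zeta_{\omega'}.\tag{6}$$

Give a reduced walk $(\omega_1,\dots,\omega_\ell)$ from $j$ the *weight* $G_j\zeta_{\omega_1}\cdots\zeta_{\omega_\ell}$. If its lift runs from $x$ to $y$, the weight is $\tilde G(y,x)$, since a random walk from $y$ to $x$ must pass through every vertex between them. The lifts of $j$ correspond to the closed reduced walks from $j$. Hence
$${\rm tr}K_1^{-1}=\sum_jG_j+(\text{total weight of closed reduced walks of positive length}).\tag{7}$$

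The next lemma, proved in Appendix 2, bounds the first sum. It needs no upper bound on individual degrees.

**Lemma 4**. $\;p\sum_jG_j\ge2ug_p+m_1/(10p^3)-O(\varepsilon u)$.

With $\varepsilon=u^{-1/2}$, equation (7) and Lemmas 1, 3 and 4 give $\bar A(d)\ge A_{\rm tree}-O(u^{-1/2})$. This is the lower bound in Theorem 1(a).

To go further, we copy walks from $T(p,q)$ into the row graph. In $T(p,q)$, let $\iota$ reverse a dart, and let $\rho$ take it to the next dart clockwise at its initial vertex. On $\Omega$, put $\rho\omega=\omega^*$ in good rows and $\rho\omega=\omega$ in bad rows. The free product $\langle\rho,\iota\mid\rho^p=\iota^2=1\rangle$ then acts on both sets of darts.

Fix a dart $\omega_0$ from $o$. The darts of a walk $\gamma$ of length $\ell$ from $o$ are $\pi_1\omega_0,\dots,\pi_\ell\omega_0$, where
$$\pi_1=\rho^{a_1},\qquad\pi_{i+1}=\rho^{a_{i+1}}\iota\pi_i,$$
and the $a_i$ are unique modulo $p$. Call $a_2,\dots,a_\ell$ the *turns* of $\gamma$. It is reduced exactly when no turn is zero. For each $\omega\in\Omega$, the sequence $\gamma(\omega)=(\pi_1\omega,\dots,\pi_\ell\omega)$ is a walk in the row graph. If $\gamma$ is closed, there is a unique word of the form $\pi_\gamma=\rho^a\iota\pi_\ell$ that fixes $\omega_0$.

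For $\gamma\in\mathcal C$, call the pair $(\gamma,\omega)$ *successful* if $\pi_\gamma\omega=\omega$ and all of $\pi_1\omega,\dots,\pi_\ell\omega$ lie in good rows. Then $\gamma(\omega)$ is closed. It is also reduced, since $\rho$ is a $p$-cycle in each good row. We call such a walk a *copy*. Let $X_1$ be the total weight of the closed reduced walks of positive length in the row graph that are not copies.

**Lemma 5**. *We have*
$$p\,{\rm tr}K_1^{-1}\ge2u\,g(p,q)+\frac{m_1}{10p^3}+pX_1-\frac{83(qn_1+n_2)}{(p-1)^q}-O(\varepsilon u).$$

*Proof.* Write $t=1/(p-1)$. We first count unsuccessful pairs. In a good column whose plots in $\Omega$ all lie in good rows, $\rho\iota$ agrees with $\dagger$, so $(\rho\iota)^q$ fixes these plots. Thus $(\rho\iota)^q$ moves at most $n_2+qn_1$ plots.

Concatenating closed walks multiplies their words. Deleting a dart followed by its reverse leaves the word unchanged, and the word of a lasso is a conjugate of $(\rho\iota)^{\pm q}$. By Lemma 2(a), for $\gamma\in\mathcal C$ of length $\ell$, the word $\pi_\gamma$ is a product of at most $4\ell/(3q)$ such conjugates. Each $\pi_i$ permutes $\Omega$. So the number of $\omega$ for which $(\gamma,\omega)$ is unsuccessful is at most
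$$\ell n_1+\frac{4\ell}{3q}(n_2+qn_1).\tag{8}$$

Next we compare weights. Put $\delta_\omega=\max(1-\zeta_\omega/t,0)$ and $\Delta=\sum_{\omega\in\Omega}\delta_\omega$. Suppose that $\omega$ ends in a row of degree $p$. Since $p-(p-1)t=1/t$, equation (6) gives $\delta_\omega\le\varepsilon+t^2\sum\delta_{\omega'}$, the sum being over the $p-1$ darts that may follow $\omega$. For the other $m_1$ darts, $\delta_\omega\le1$. Each dart from a row of degree $p$ may follow exactly $p-1$ darts. Hence $\Delta\le m_1+t\Delta+2\varepsilon u$.

For $\omega$ in a row $j$ of degree $p$, put $\xi_\omega=\max(1-G_j/g_p,0)$. Since $p(1-t)=1/g_p$, equation (6) gives $\xi_\omega\le\varepsilon+g_pt\sum_{\omega'\text{ from }j}\delta_{\omega'}$. Now $t\le1/9$ and $pg_pt=1/(p-2)\le1/8$, so
$$\Delta\le\tfrac98m_1+O(\varepsilon u),\qquad\sum\xi_\omega\le\tfrac18\Delta+O(\varepsilon u).\tag{9}$$

For a successful pair, $\gamma(\omega)$ has weight at least $g_pt^\ell(1-\xi_\omega-\sum_i\delta_{\pi_i\omega})$. Use (8), (9), $m_1\le n_1$ and $\ell\ge10$, and note that $1+\frac43+\frac98\cdot\frac{81}{80}<3.5$. For fixed $\gamma$, these weights then sum to at least
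$$g_pt^\ell\{2u-3.5\,\ell(n_1+n_2/q)-O(\ell\varepsilon u)\}.$$

A given copy arises from at most $p$ successful pairs, because $\omega$ must lie in its initial row and then determines $\gamma$. Sum over $\gamma\in\mathcal C$, using Lemma 2(b) and $3.5\times21\times\frac98<83$. It follows that $p$ times the total weight of the copies is at least
$$2u\{g(p,q)-g_p\}-83t^q(qn_1+n_2)-O(\varepsilon u).$$
Equation (7) and Lemma 4 complete the proof. □

*4.3. The lower bound in Theorem 1(b)*

Assume that $p<2q$ and $q<2p$. Put $h=\lfloor p/2\rfloor$ and $\kappa_1=hq^{-h}$, and define $\kappa_2$ symmetrically. Then $\kappa_1\le5q^{-5}$ and $\kappa_2\le5p^{-5}$. We first show that
$$pX_1+qX_2\ge\kappa_1c_1+\kappa_2c_2-O(\varepsilon u).\tag{10}$$

Take a row of kind (iv), and suppose first that no treatment occurs twice in it. It contains a cycle $\omega_1,\dots,\omega_a$ of $*$ with $a\le h$. In the column graph, $\omega_i$ ends at the column of $\omega_i^*$, and $\omega_i^*\ne\iota\omega_i$. So the $a$ cyclic shifts of this cycle are closed reduced walks in the column graph. They meet only columns of degree $q$, and by (6) each has weight at least $(q+\varepsilon)^{-a-1}$. Together they contribute at least $aq^{-a}-O(\varepsilon)\ge\kappa_1-O(\varepsilon)$ to $qX_2$.

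If instead a treatment occurs twice in the row, then the row graph has a loop there. The corresponding walk of length one contributes at least $1/p-O(\varepsilon)$ to $pX_1$.

None of these walks is a copy, since copies have length at least $q$ in the row graph and at least $p$ in the column graph. Different rows use different darts. The same reasoning applies to columns. Only a walk of length one can be used by both a row and a column, and it suffices for both because $\min(1/p,1/q)\ge\kappa_1+\kappa_2$. This proves (10).

Let $Y=\kappa_1n_1/p+\kappa_2n_2/q$. The bounds on $\kappa_1$ and $\kappa_2$ give
$$\frac{\kappa_1}p+\kappa_2\le\frac{0.02+0.05}{p^3}<\frac1{10p^3},\qquad\kappa_1\le\frac1{4pq},$$
and likewise for columns. Hence, by (5) and (10),
$$\frac{m_1}{10p^3}+\frac{m_2}{10q^3}+\frac{s_1+s_2}{4pq}+pX_1+qX_2\ge Y-O(\varepsilon u).\tag{11}$$

We turn to the negative terms in Lemma 5 and its column counterpart. The coefficient of $n_1$ in their sum is $83\{q(p-1)^{-q}+(q-1)^{-p}\}$. We have $5\le h\le q-1$ and $2h\le p\le2.2h$. The function $(2h-1)^q/q^{h+1}$ is log-concave in $h$. At $h=5$ it equals $9^q/q^6>3000$, and at $h=q-1$ it equals $(2-3/q)^q\ge1.7^{10}>201$. It therefore exceeds 201 throughout, and
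$$\frac{83\{q(p-1)^{-q}+(q-1)^{-p}\}}{\kappa_1/p}\le83\times2.2\left\{\frac1{201}+\Big(\frac{10}{81}\Big)^5\right\}<0.92.\tag{12}$$
The coefficient of $n_2$ is handled symmetrically, so the negative terms total at most $0.92Y$ in size.

Combining Lemmas 3 and 5 with (11) gives
$$2uF_\varepsilon\ge2u\{g(p,q)+g(q,p)\}+0.08Y-O(\varepsilon u).$$
Taking $\varepsilon=u^{-1/2}$ in Lemma 1, we conclude that every $d$ in $D(u,b,k)$ satisfies
$$\bar A(d)\ge A_{\rm hyp}+0.16\,Y/u-O(u^{-1/2}).\tag{13}$$

*4.4. Proof of Theorem 1(c)*

Keep $\varepsilon=u^{-1/2}$, and suppose that $\bar A(d)\to A_{\rm hyp}$. By (13), $n_1+n_2=o(u)$. Every line meets $\Omega$, so there are $o(u)$ bad lines. Lemmas 1, 3 and 5 now give $X_1=o(u)$.

Fix a reduced walk $\gamma$ from $o$ of length $\ell\ge1$. For all but $o(u)$ plots $\omega$, the darts of $\gamma(\omega)$ lie in good rows, and we consider only these plots. If $\gamma$ is closed, then by (8) so is $\gamma(\omega)$, with $o(u)$ exceptions.

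Suppose that $\gamma$ is not closed but $\gamma(\omega)$ is. The turns can be read off from $\gamma(\omega)$, and they alone decide whether a walk in $T(p,q)$ is closed. So $\gamma(\omega)$ is not a copy, and it contributes at least $(p+1)^{-\ell-1}$ to $X_1$. This can happen for only $o(u)$ plots $\omega$.

Good rows have bounded degree. Hence all but $o(u)$ rows $j$ have the following property. Every reduced walk of length at most $2R+2$, starting within distance $R+1$ of $j$, meets only good rows, and is closed exactly when a walk with the same turns in $T(p,q)$ is closed.

Two reduced walks from one vertex have the same end exactly when the reverse of the first, followed by the second, reduces to a closed walk. So, for $\omega$ in such a row $j$, sending the end of $\gamma$ to the end of $\gamma(\omega)$ is a well-defined bijection between the balls of radius $R+1$ about $o$ and $j$. It restricts to an isomorphism of the balls of radius $R$. Columns are treated in the same way. □

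## 5. Use of hyperbolic surfaces

It remains to show that $\limsup A_{\min}\le A_{\rm hyp}$ for all integers $p,q\ge10$. We use Theorem 1.2 of Long et al. (2008): every finitely generated non-elementary Kleinian group has a family of normal subgroups of finite index, with trivial intersection, such that the Cayley graphs of the quotients are expanders. Recall that the resistance between vertices $j$ and $j'$ of a connected graph with Laplacian $L$ is $(e_j-e_{j'})^TL^+(e_j-e_{j'})$.

**Lemma 6**. *There are a constant $\mu>0$ and connected maps $\Sigma_N$, of size tending to infinity with $N$, with the following properties. All vertices have degree $p$, all faces have length $q$, and no face meets a vertex twice. The nonzero Laplacian eigenvalues of the graph and its dual are at least $\mu$. As $N\to\infty$, the largest resistances in the graph and its dual are at most $2g(p,q)+o(1)$ and $2g(q,p)+o(1)$, respectively.*

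*Proof.* The group $\Gamma$ of orientation preserving symmetries of $T(p,q)$ is a cocompact Fuchsian group, so the quoted theorem applies. Any two nontrivial normal subgroups of $\Gamma$ meet nontrivially. Otherwise they would commute, whereas each is non-elementary and centralizers of nontrivial elements are cyclic. Hence the normal closures of finitely many nontrivial elements share a nontrivial element, and a member of the family that omits it omits them all.

For $N\ge p+q$, choose a member that omits the nontrivial elements moving $o$ a distance at most $2N$, and those moving a fixed face a distance at most $2N$ in the dual. Let $\Sigma_N$ be the quotient of the tessellation by this subgroup. By normality, the covering is injective on every ball of radius $N$ in the graph and in its dual. This gives the combinatorial assertions.

The darts of $\Sigma_N$, joined by $\rho$ and $\iota$, form a Cayley graph of the quotient group. A function on vertices with sum zero lifts to a function on darts with sum zero and the same sum of squared differences along edges. So expansion bounds the nonzero eigenvalues of the graph away from zero. The generators $\rho\iota$ and $\iota$ do the same for the dual.

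Let $L$ be the Laplacian of the graph, and put $P=I-L/(2p)$. This matrix is nonnegative definite and has nonnegative entries. The resistance between $j$ and $j'$ equals
$$\frac1{2p}\sum_{n\ge0}(e_j-e_{j'})^TP^n(e_j-e_{j'}).$$
For $n<N$, the diagonal entries of $P^n$ are as in $T(p,q)$, so these terms total at most $2g(p,q)$. The remaining terms total at most $(2/\mu)\{1-\mu/(2p)\}^N$. The dual is treated likewise. □

Proposition 2(a) turns $\Sigma_N$ into a design $d_N$, say with parameters $u',b',k'$. To cover every large $u$, we join many replicas of it.

Fix a small $\eta>0$ and then a large $N$. Place $\lfloor(1-\eta)u/u'\rfloor$ replicas of the duplicated plots of $d_N$ in the $b\times k$ array, using disjoint sets of rows, columns and treatments. The same proportion $\eta'\ge\eta$ of the rows, the columns and $U$ is left *spare*, and $\eta'\to\eta$ as $u\to\infty$. In each replica, mark $\lfloor\eta b'\rfloor$ rows and $\lfloor\eta k'\rfloor$ columns. Call the marked and spare lines *special*, and the others *ordinary*. Choose one spare row and one spare column as hubs.

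Link each other special row to the hub row, by placing a spare treatment in both rows within a single ordinary column. Use a different column for each link. This is possible when $\eta$ is small and $u$ is large, since there are at most $2\eta'b$ special rows, each has at most $p$ occupied plots, and there are at least $(1-2\eta')k$ ordinary columns.

Link the special columns to the hub column in the same way, through ordinary rows. The two kinds of link occupy disjoint cells. They need at most $2\eta'(b+k)\le0.8\eta'u$ treatments, and $\eta'u$ are available. Each link adds an edge to one graph, and leaves the other Laplacian and $B$ unchanged. At this stage, therefore, $M={\rm diag}(L_1',L_2')$, with both graphs connected.

Place the remaining treatments arbitrarily in the empty plots. This increases $M$ without changing its null space, so $F\le{\rm tr}(L_1'^+)/b+{\rm tr}(L_2'^+)/k$.

The first term is at most the mean resistance from a row to the hub row in the graph of $L_1'$. For a spare row this resistance is at most one. In a replica, let $\nu$ be the uniform probability vector on the $s=\lfloor\eta b'\rfloor$ marked rows. Send unit current from a row $j$ to $\nu$ within the replica, and then along the links. By Thomson's principle, the resistance from $j$ to the hub is at most $(e_j-\nu)^TL^+(e_j-\nu)+1/s$. By Lemma 6, the mean of this over the replica is
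$$\frac{{\rm tr}L^+}{b'}+\nu^TL^+\nu+\frac1s\le g(p,q)+o(1)+\frac{1+1/\mu}{s},$$
where $o(1)$ refers to $N\to\infty$. Here we used the fact that ${\rm tr}(L^+)/b'$ is at most half the largest resistance.

The same argument applies to columns. Letting $u\to\infty$, then $N\to\infty$ and then $\eta\to0$, Lemma 1 gives $\limsup A_{\min}\le A_{\rm hyp}$. Together with Section 4, this proves Theorem 1. □

## 6. *MV*-optimality and two variants of the *A*-criterion

Let $MV(d)$ be the largest $V_{ii'}$. Bailey and Mukerjee (2026) also considered the $A_1$-criterion, which averages over pairs within $W$, and the $A_2$-criterion, which averages over pairs with at least one member in $W$.

**Theorem 2**. *Theorem 1 holds also for the $A_1$- and $A_2$-criteria. Under the condition in Theorem 1(b), every design has $MV(d)\ge A_{\rm hyp}-O(u^{-1/2})$, while $MV(d_N)\to A_{\rm hyp}$. Thus the designs $d_N$ are asymptotically optimal under all four criteria.*

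*Proof.* The proof of Theorem 1 uses the criterion only through Lemma 1, which covers both variants. The lower bound on $MV(d)$ follows from (13), since $MV(d)\ge\bar A(d)$. In $d_N$ we have $B=0$. By (3) and convexity, each $V_{ii'}$ is at most 2 plus twice the sum of the largest resistances in the two graphs. Lemma 6 bounds this by $A_{\rm hyp}+o(1)$. □

## 7. Arrays of practical size

We now drop all restrictions on $p$ and $q$. The following row-column counterpart of the bound of Bailey and Mukerjee (2026) allows designs from maps to be assessed at any size.

**Theorem 3**. *Every $d$ in $D(u,b,k)$ satisfies $\bar A(d)\ge A_{\rm bound}$, where*
$$A_{\rm bound}=\frac{2w+u}{v}+\frac1{v-1}\left[\frac{2v}{u}\left\{\frac{(b-1)^2}b+\frac{(k-1)^2}k\right\}-(b+k-2)\right].$$

*Proof.* Put $c_\omega=1/2$ on $\Omega$ and $c_\omega=1$ elsewhere. Let $\bar z=v^{-1}\sum c_\omega z_\omega$ and $H=\sum c_\omega(z_\omega-\bar z)(z_\omega-\bar z)^T$, with sums over all plots. Then $\sum_i(\bar z_i-\bar z)(\bar z_i-\bar z)^T=H-M/4$, so (3) gives
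$$\bar A(d)=\frac{2w+u}v+\frac{4\,{\rm tr}(M^+H)-(b+k-2)}{v-1}.\tag{14}$$

Let $\Lambda={\rm diag}(\lambda_1I_b,\lambda_2I_k)$, where $\lambda_1=(b-1)/(2u)$ and $\lambda_2=(k-1)/(2u)$. For $x$ in the range of $M$, we have $x^TM^+x\ge2x^T\Lambda x-x^T\Lambda M\Lambda x$. Hence ${\rm tr}(M^+H)\ge2\,{\rm tr}(\Lambda H)-{\rm tr}(\Lambda M\Lambda H)$.

Write $S_1=\sum_j\{\deg(j)-p\}^2$, and define $S_2$ likewise for columns. The $c_\omega$ in row $j$ sum to $k-\deg(j)/2$. Therefore ${\rm tr}_1H=v(b-1)/b-S_1/(4v)$, with a similar expression for ${\rm tr}_2H$. Since $H\preceq\sum c_\omega z_\omega z_\omega^T$,
$${\rm tr}(\Lambda M\Lambda H)\le\lambda_1^2(pv-S_1/2)+\lambda_2^2(qv-S_2/2)+2\lambda_1\lambda_2\sum c_\omega B_\omega,$$
where $B_\omega$ is the entry of $B$ in the cell $\omega$. By (2), the entries of $B$ sum to zero and are nonpositive outside $\Omega$, so the last sum is nonpositive.

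The row terms in the resulting bound on ${\rm tr}(M^+H)$ total $v(b-1)^2/(2ub)+S_1\lambda_1(\lambda_1-1/v)/2$. The second summand is nonnegative, because $(b-1)v\ge2u$. The column terms are similar, and (14) gives the result. □

If $B=0$ and the degrees are constant among rows and among columns, then
$${\rm tr}(M^+H)=v\{{\rm tr}(L_1^+)/b+{\rm tr}(L_2^+)/k\}.\tag{15}$$

**Example 1**. Index both rows and columns by a product of finite fields, each of order at least four. Let $S$ be the set of elements with exactly one nonzero coordinate. Choose $\lambda$ in the product such that $\lambda$, $1-\lambda$ and $1-2\lambda$ have no zero coordinate. For each pair $\{x,y\}$ with $y-x\in S$, put a treatment in the two cells
$$(x,\;x+\lambda(y-x))\quad\text{and}\quad(y,\;y+\lambda(x-y)).$$
Fill the other cells with singly replicated treatments.

Then $\Omega=\{(x,x+s):s\in S\}$, and $*$ multiplies $s$ by $(1-\lambda)/\lambda$. So $*$ permutes $\Omega$, and $B=0$. The two columns of a treatment differ by $(1-2\lambda)(y-x)$, and both graphs are the Cartesian product of the complete graphs on the fields. Thus the extended group divisible structures used by Bailey and Mukerjee (2026) for blocks are realized on rows and columns at once, with adjusted orthogonality.

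With one field, both components are linked block designs, and (14) and (15) show that $A_{\rm bound}$ is attained. With two fields of orders $n$ and $n'$,
$${\rm tr}L_1^+={\rm tr}L_2^+=\frac{n-1}n+\frac{n'-1}{n'}+\frac{(n-1)(n'-1)}{n+n'}.$$
Table 1 shows some of these designs. The efficiencies are rounded down. They are conservative, since $A_{\rm bound}$ need not be attainable. □

Table 1. *Designs from Example 1 and their A-efficiencies*

| $(n,n')$ | Array | $u$ | $v$ | $w/v$ | $\bar A(d)$ | $A_{\rm bound}/\bar A(d)$ |
|---|---|---|---|---|---|---|
| (5, 5) | 25 × 25 | 100 | 525 | 0.81 | 2.744 | 0.962 |
| (5, 7) | 35 × 35 | 175 | 1050 | 0.83 | 2.605 | 0.968 |
| (7, 7) | 49 × 49 | 294 | 2107 | 0.86 | 2.515 | 0.976 |
| (8, 8) | 64 × 64 | 448 | 3648 | 0.88 | 2.444 | 0.980 |

## 8. Concluding remarks

We have found the limiting optimal variance of partially replicated row-column designs, and the local form of the designs that attain it, for integers $p,q\ge10$ with $p<2q$ and $q<2p$. For computer search, the results suggest working with maps, which by Proposition 2 amounts to choosing a cyclic order of the edges at each vertex of the row graph.

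The condition on the shape of the array enters only in the numerical comparisons of Subsection 4.3. Without it, we have only the bounds in Theorem 1(a). The threshold 10 comes from our estimates and is probably not best possible. Non-integer values of $p$ and $q$ are covered only by Theorem 3.

The mixed model of Cullis et al. (2006), with random genotype effects and spatially correlated errors, has not been treated here. It would be of interest to know how much of the geometry persists under that model.

## Appendix 1: Proof of Lemma 2

(a) By Euler's formula, a planar graph with $a\ge1$ vertices and no cycle shorter than 10 has at most $\frac54(a-1)$ edges. Apply this to the subgraph of the dual formed by the $a$ faces enclosed by a simple cycle of $T(p,q)$. The length $\ell$ of the cycle satisfies
$$\ell\ge aq-\tfrac52(a-1)=q+(a-1)(q-\tfrac52)\ge\tfrac34aq.\tag{A.1}$$
A cycle enclosing $a$ faces, joined to $o$ by a walk and its reverse, is equivalent to a concatenation of $a$ lassos. Every closed walk of positive length contains, as a consecutive part, either a dart followed by its reverse or a simple cycle. Removing that part and using induction on the length proves (a).

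(b) Let $Q$ be the adjacency operator of $T(p,q)$. By the edge bound above, at least $(p-\frac52)|Z|$ edges leave any finite vertex set $Z$. Cheeger's inequality for regular graphs (Mohar, 1988) then gives
$$\|Q\|^2\le p^2-(p-\tfrac52)^2\le5(p-1).$$

Let $Q_\ell(x,y)$ be the number of reduced walks of length $\ell$ from $x$ to $y$. We have $Q_0=I$, $Q_1=Q$, $Q_2=Q^2-pI$, and $Q_{\ell+1}=QQ_\ell-(p-1)Q_{\ell-1}$ for $\ell\ge2$. Hence
$$N_s:=\sum_{\ell\ge0}s^\ell Q_\ell=(1-s^2)\big[\{1+(p-1)s^2\}I-sQ\big]^{-1}.$$
For real $x$ with $x^2\le5(p-1)$, the zeros of $1-xs+(p-1)s^2$ have modulus at least $0.6\sqrt t>1.1t$. So the series converges in norm for $|s|\le1.1t$. At $s=t$ it gives $(pI-Q)^{-1}=g_pN_t$, which is the first assertion.

Now put $s=1.1t$, so that $s<1/8$. As $\sqrt t\le1/3$,
$$\|N_s\|\le(1+1.21t-1.1\sqrt{5t})^{-1}\le3.2.$$

A simple cycle through a vertex $y$ encloses a connected set of faces that includes one of the $p$ faces at $y$. Such a set of size $a$ is traced by a walk of length $2(a-1)$ in the dual, so there are at most $pq^{2(a-1)}$ of them. By (A.1), the sum of $s^{\rm length}$ over the directed simple cycles from $y$ is at most
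$$2ps^q\sum_{a\ge1}(q^2s^{q-5/2})^{a-1}\le2.01\,ps^q.$$

Each $\gamma\in\mathcal C$ consists of a reduced walk from $o$ to some $y$, a simple cycle from $y$, and a reduced walk back to $o$. Therefore
$$\sum_{\gamma\in\mathcal C}s^{|\gamma|}\le2.01\,ps^q\sum_yN_s(o,y)^2\le2.01\times3.2^2\,ps^q\le21ps^q.$$
Finally, $\ell t^\ell\le q(1.1)^{-q}s^\ell$ for $\ell\ge q\ge10$. This proves the second assertion. □

## Appendix 2: Proof of Lemma 4

Write $t=1/(p-1)$ and $g=g_p=t/(1-t^2)$. Put
$$\beta=\frac{1+t^2}{p(1-t)^2},\qquad\alpha=g+\beta.$$
For $p\ge10$, we have $\beta\ge1/p$, $g\le2/p$ and $\alpha\le0.241$. For $x,y\ge0$, let $h(x,y)$ be the nonnegative solution of $h+h^2=xy$, and put $\phi(x,y)=x-h(x,y)$. Then $h(g,g)=gt$ and $\phi(g,g)=1/p$.

Let $\omega$ be a dart from $j$ to $j'$. The symmetry of $\tilde G$ gives $G_j\zeta_\omega=G_{j'}\zeta_{\iota\omega}$, and (6) gives $1/\zeta_\omega=1/G_{j'}+\zeta_{\iota\omega}$. It follows that $G_j\zeta_\omega=h(G_j,G_{j'})$. Thus $\phi_\omega:=\phi(G_j,G_{j'})=G_j(1-\zeta_\omega)$, and by (6),
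$$0\le\phi_\omega\le G_j,\qquad\sum_{\omega\text{ from }j}\phi_\omega=1-\varepsilon G_j.\tag{A.2}$$

On the square $[0,\alpha]^2$, consider
$$\Psi(x,y)=(\alpha-x)\phi(x,y)+(\alpha-y)\phi(y,x)=x(\alpha-x)+y(\alpha-y)-Z(x,y),$$
where $Z=(2\alpha-x-y)h$. The derivatives of $h$ are
$$h_x=\frac{y}{1+2h},\qquad h_{xx}=-\frac{2y^2}{(1+2h)^3},\qquad h_{xy}=\frac{1+2xy}{(1+4xy)^{3/2}}\in[0,1].$$
At $(g,g)$ we have $h_x=t/(1+t^2)$, so $\Psi_x=\Psi_y=-1/p+\beta(1-2h_x)=0$. Throughout the square,
$$|Z_{xx}|\le2y^2(2\alpha-y)+2y\le2\alpha^3+2\alpha,$$
and the same bound holds for $|Z_{yy}|$. Also $Z_{xy}=(2\alpha-x-y)h_{xy}-(h_x+h_y)$ is a difference of two numbers in $[0,2\alpha]$. So the Hessian of $Z$ has norm at most $4\alpha+2\alpha^3<1$, and the Hessian of $\Psi$ is at most $-I$. Consequently,
$$\Psi(x,y)\le2\beta/p-\tfrac12\{(x-g)^2+(y-g)^2\}.\tag{A.3}$$

Put $x_j=\min(G_j,\alpha)$, $\eta_j=|x_j-g|$ and $E=\sum_j\deg(j)\eta_j^2$. As $\phi$ decreases in its second argument, $(\alpha-x_j)\phi_\omega\le(\alpha-x_j)\phi(x_j,x_{j'})$. Multiply the identity in (A.2) by $\alpha-x_j$, sum over $j$, and apply (A.3) to each of the $u$ edges. This gives
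$$\sum_j(\alpha-x_j)-\varepsilon b\le b\beta-E/2,$$
and hence
$$\sum_jG_j\ge bg+E/2-\varepsilon b.\tag{A.4}$$

It remains to bound $E$. Let $\deg(j)\ne p$. We claim that the mean of $\eta_j+\eta_{j'}$ over the darts from $j$ is at least $1/\{p(p+1)\}-\varepsilon$. This is clear if $G_j\ge\alpha$, for then $\eta_j=\beta\ge1/p$.

If $G_j<\alpha$, then each dart from $j$ satisfies
$$|\phi_\omega-1/p|\le\eta_j+\eta_{j'}.$$
When $G_{j'}\le\alpha$, this holds because both partial derivatives of $\phi$ are at most one in size on the square. When $G_{j'}>\alpha$, it holds because $0\le\phi_\omega\le2/p+\eta_j$ and $\eta_{j'}\ge1/p$. By (A.2), the mean of $\phi_\omega$ over the darts from $j$ is within $\varepsilon$ of $1/\deg(j)$, which differs from $1/p$ by at least $1/\{p(p+1)\}$. The claim follows.

Squaring, and summing over the $m_1$ darts from such rows, we obtain
$$\frac{m_1}{p^2(p+1)^2}\le\sum_{\omega\in\Omega}(\eta_j+\eta_{j'})^2+O(\varepsilon u)\le4E+O(\varepsilon u).$$
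Since $8(p+1)^2\le10p^2$ and $pb=2u$, the lemma follows from (A.4). □
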